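# A short proof of the high dimensional consistency of distribution-free tests based on discriminating hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghosh and Biswas constructed exact two-sample tests by training a support vector machine or a distance weighted discrimination classifier on one part of the data and ranking the projections of the other part. Their main theorem says that the power tends to one when the dimension grows and the sample sizes stay fixed. In this article, we prove that theorem using one convexity argument and Chebyshev's inequality. The proof needs no limiting configuration of the data, no limit for the estimated direction and no duality theory. It treats the hard and soft margin versions of both classifiers together, with arbitrary cost parameters, and it gives an explicit lower bound on the power. The same argument applies to matched pair data and to some distributions without finite means.

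**Keywords :** Chebyshev's inequality, Distance weighted discrimination, High dimension low sample size data, Rank test, Sample splitting, Support vector machines.

## 1 Introduction : two-sample tests based on discriminating hyperplanes

Let $\mathbf x_1,\ldots,\mathbf x_{n_1}$ and $\mathbf y_1,\ldots,\mathbf y_{n_2}$ be independent random samples from absolutely continuous distributions $F$ and $G$ on $R^d$, and consider testing $H_0:F=G$. Ghosh and Biswas (technical report; see also Ghosh and Biswas, 2016) estimate a direction $\widehat{\boldsymbol\beta}$ from a part of the data, using the support vector machine (SVM) or distance weighted discrimination (DWD). They project the remaining observations on it and apply a one sided Kolmogorov-Smirnov (KS) or Wilcoxon-Mann-Whitney (WMW) test. Their main result, Theorem 3.1 of the report, is that these tests are consistent as $d\to\infty$ with the sample sizes fixed. All our references to their results follow the report.

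Earlier arguments for results of this kind first determine what the classifier converges to. Ghosh and Biswas start from the limiting polyhedron of Hall, Marron and Neeman (2005). They identify the limiting SVM direction by symmetry, refer to the proofs of Hall et al. for DWD, and then compute the limits of the projected observations. Nakayama, Yata and Aoshima (2017) obtain the limit of the hard margin SVM by expanding its dual problem, and Egashira, Yata and Aoshima (2021) study the asymptotics of DWD. Passing from a limiting configuration back to the data requires stability of the optimizer, which takes an argument of its own (see e.g., Section 5 of Nakayama, 2026).

A rank test needs much less. It is enough to know that $\widehat{\boldsymbol\beta}'(\tilde{\mathbf x}-\tilde{\mathbf y})>0$ for observations $\tilde{\mathbf x},\tilde{\mathbf y}$ not used in training. To get this sign, we exchange the roles of the two parts of the data: *we regard $\tilde{\mathbf x}-\tilde{\mathbf y}$ as a competing direction for classifying the training sample.* With high probability it separates that sample, and optimality forces $\widehat{\boldsymbol\beta}$ to make an acute angle with every direction that does so.

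Both ingredients have precedents. The acute angle property is the polar form of the known fact that the SVM and DWD directions join the convex hulls of the two classes (see e.g., Bennett and Bredensteiner, 2000; Crisp and Burges, 2000; Marron, Todd and Ahn, 2007; Carmichael and Marron, 2017). That fact is usually derived from the dual of each program. We prove the property directly, by adapting the usual line segment argument for the nearest point of a convex set. The inner product that we have to control is the kernel of the statistic of Chen and Qin (2010). Our contribution is to show that these two ingredients suffice.

## 2 Construction of the tests for two independent samples

Split the data at random, independently of the observed values. After relabelling, the first subsample consists of $\mathbf x_1,\ldots,\mathbf x_{m_1}$ and $\mathbf y_1,\ldots,\mathbf y_{m_2}$, where $1\le m_1<n_1$ and $1\le m_2<n_2$. The other observations form the second subsample. List the first subsample as $\mathbf w_1,\ldots,\mathbf w_m$, with label $z_i=1$ for an $\mathbf x$ and $z_i=-1$ for a $\mathbf y$. Once the slack variables are eliminated, each classifier minimizes

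$$J(\beta_0,\boldsymbol\beta)=H(\beta_0,\boldsymbol\beta)+\Omega(\boldsymbol\beta),\qquad H(\beta_0,\boldsymbol\beta)=\sum_{i=1}^m L\{z_i(\beta_0+\boldsymbol\beta'\mathbf w_i)\},$$

where $L$ and $\Omega$ are as follows, and $C>0$ is a cost parameter.

| | SVM | DWD |
|---|---|---|
| $\Omega(\boldsymbol\beta)$ | $\frac12\Vert\boldsymbol\beta\Vert^2$ | $0$ if $\Vert\boldsymbol\beta\Vert\le1$, else $\infty$ |
| $L(u)$, hard margin | $0$ if $u\ge1$, else $\infty$ | $1/u$ if $u>0$, else $\infty$ |
| $L(u)$, soft margin | $C\max\{1-u,0\}$ | $1/u$ if $u>1/\sqrt C$, else $2\sqrt C-Cu$ |

In all four cases, $L$ is non-negative and convex, and $L(u)\to0$ as $u\to\infty$. Let $(\widehat\beta_0,\widehat{\boldsymbol\beta})$ be a minimizer. The choices of the program, of $C$ and of the minimizer may depend on $d$ and, in any measurable way, on the first subsample. If the program is infeasible or returns the zero vector, we use a fixed non-zero vector as $\widehat{\boldsymbol\beta}$. We shall see that neither happens for separable data.

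### 2.1 A property of the projection direction

We say that $\mathbf v$ *separates* the first subsample if $\mathbf v'(\mathbf x_i-\mathbf y_j)>0$ for all $i\le m_1$ and $j\le m_2$. Equivalently, there is a $v_0$ such that $z_i(v_0+\mathbf v'\mathbf w_i)>0$ for all $i$.

In that case, $J$ attains a minimum $\widehat J$ with $0<\widehat J<\infty$. Indeed, $J$ is finite at a suitable positive multiple of $(v_0,\mathbf v)$. It is lower semicontinuous with bounded sublevel sets, since $\Omega$ bounds $\boldsymbol\beta$ and the presence of both labels then bounds $\beta_0$. Finally, $J$ never vanishes. The DWD loss is always positive, and for SVM, $\Omega(\boldsymbol\beta)=0$ gives $H\ge L(\beta_0)+L(-\beta_0)>0$.

**PROPOSITION 2.1.** *If $\mathbf v$ separates the first subsample, then $\widehat{\boldsymbol\beta}'\mathbf v>0$ for every minimizer $(\widehat\beta_0,\widehat{\boldsymbol\beta})$ of $J$.*

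**PROOF.** Take $v_0$ as above. Since $L(u)\to0$ as $u\to\infty$, we may multiply $(v_0,\mathbf v)$ by a large constant so that $H(v_0,\mathbf v)<\widehat J$. Suppose that $\widehat{\boldsymbol\beta}'\mathbf v\le0$. For $0<t<\min\{1,\|\mathbf v\|^{-2}\}$, put $(b_0,\mathbf b)=(1-t)(\widehat\beta_0,\widehat{\boldsymbol\beta})+t(v_0,\mathbf v)$. Then

$$\|\mathbf b\|^2\le(1-t)\|\widehat{\boldsymbol\beta}\|^2+t^2\|\mathbf v\|^2 .$$

It follows that $\Omega(\mathbf b)\le(1-t)\Omega(\widehat{\boldsymbol\beta})+t^2\|\mathbf v\|^2$. This is immediate for SVM, and for DWD the display gives $\|\mathbf b\|\le1$, so that $\Omega(\mathbf b)=0$. By the convexity of $H$,

$$J(b_0,\mathbf b)\le\widehat J-t\{\widehat J-H(v_0,\mathbf v)\}+t^2\|\mathbf v\|^2 .$$

The right side is smaller than $\widehat J$ for small $t$, which is a contradiction. ∎

### 2.2 The test function and its level

Let $T$ be the one sided KS or WMW statistic of the second subsample projected on $\widehat{\boldsymbol\beta}$. In agreement with our labels, $T$ is oriented so that it takes its largest possible value $t_{\max}$ when every projected $\mathbf x$ exceeds every projected $\mathbf y$. This is the only feature of the rank statistic that we use. So $T$ may also be any linear rank statistic with increasing scores.

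Let $\phi_\alpha(T)$ equal $1$, $\gamma_\alpha$ or $0$ according as $T>t_\alpha$, $T=t_\alpha$ or $T<t_\alpha$, where $t_\alpha$ and $\gamma_\alpha$ give the univariate rank test size $\alpha\in(0,1)$. The test function $\phi^*_\alpha$ is the average of $\phi_\alpha(T)$ over the splits used. We reject $H_0$ when $U\le\phi_\alpha^*$, where $U$ is an independent uniform variable on $(0,1)$. For completeness, we include the level property (Theorem 2.2 of Ghosh and Biswas), with essentially their argument.

**THEOREM 2.2.** *If $F=G$, then $E(\phi^*_\alpha)=\alpha$, and $p=\inf\{\alpha:U\le\phi^*_\alpha\}$ is uniformly distributed on $(0,1)$.*

**PROOF.** Given the split and the first subsample, the projections are i.i.d. with a continuous distribution, so their ranks form a uniform random permutation. Hence each $\phi_\alpha(T)$ has mean $\alpha$, and so does the average. Since $\phi^*_\alpha$ is non-decreasing in $\alpha$, we have $\{p<u\}\subseteq\{U\le\phi_u^*\}\subseteq\{p\le u\}$. Thus $P(p<u)\le u\le P(p\le u)$ for all $u\in(0,1)$, which gives uniformity. ∎

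## 3 Power properties of the tests for high dimensional data

### 3.1 Consistency when $d$ grows and the sample sizes are fixed

Let $\mathbf x\sim F$ and $\mathbf y\sim G$ consist of the first $d$ terms of two independent sequences $(x^{(k)})$ and $(y^{(k)})$. Let $(\tilde{\mathbf x},\tilde{\mathbf y})$ be an independent copy of $(\mathbf x,\mathbf y)$, and put $\boldsymbol\delta=E\mathbf x-E\mathbf y$. The assumptions of Ghosh and Biswas, which go back to Hall et al. (2005), are these.

**(A1)** *There is an $M<\infty$ such that $E\{(x^{(k)})^4\}\le M$ and $E\{(y^{(k)})^4\}\le M$ for all $k$.*

**(A2)** *There is a sequence $\rho(r)\to0$ such that, for each of $(\mathbf a,\mathbf b)=(\mathbf x,\tilde{\mathbf x}),(\mathbf x,\mathbf y),(\mathbf y,\tilde{\mathbf y})$, we have $|corr\{(a^{(k)}-b^{(k)})^2,(a^{(l)}-b^{(l)})^2\}|\le\rho(r)$ whenever $|k-l|\ge r$.*

**(A3)** *As $d\to\infty$, $\|\boldsymbol\delta\|^2/d\to\mu^2$, and both $d^{-1}\sum_{k\le d}Var(x^{(k)})$ and $d^{-1}\sum_{k\le d}Var(y^{(k)})$ have positive limits.*

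**THEOREM 3.1.** *Let $n_1,n_2,m_1,m_2$ be fixed, let $\widehat{\boldsymbol\beta}$ be obtained from SVM or DWD, and suppose that $P_{H_0}(T=t_{\max})<\alpha$. If (A1)-(A3) hold with $\mu^2>0$, then $E(\phi_\alpha^*)\to1$ as $d\to\infty$.*

**PROOF.** Fix a split, and consider the $N=m_1m_2(n_1-m_1)(n_2-m_2)$ inner products

$$(\mathbf x_i-\mathbf y_j)'(\mathbf x_k-\mathbf y_l),\qquad i\le m_1<k,\quad j\le m_2<l.$$

Each is distributed as $W=(\mathbf x-\mathbf y)'(\tilde{\mathbf x}-\tilde{\mathbf y})$. If all of them are positive, then every $\mathbf x_k-\mathbf y_l$ separates the first subsample. Proposition 2.1 then gives $\widehat{\boldsymbol\beta}'\mathbf x_k>\widehat{\boldsymbol\beta}'\mathbf y_l$ for all $k>m_1$ and $l>m_2$, so $T=t_{\max}$. Since $P_{H_0}(T=t_{\max})<\alpha$ forces $t_\alpha<t_{\max}$, we get $\phi_\alpha(T)=1$. Using the union bound and averaging over the splits, we obtain

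$$1-E(\phi^*_\alpha)\le N\,P(W\le0).\tag{1}$$

By independence, $E(W)=\|\boldsymbol\delta\|^2$. Also,

$$2W=\|\mathbf x-\tilde{\mathbf y}\|^2+\|\tilde{\mathbf x}-\mathbf y\|^2-\|\mathbf x-\tilde{\mathbf x}\|^2-\|\mathbf y-\tilde{\mathbf y}\|^2 .$$

Each squared distance is a sum of $d$ terms, whose variances are at most $16M$ by (A1). By (A2), the variance of such a sum is at most $16M\epsilon_dd^2$, where

$$\epsilon_d=\frac1d\Big\{1+2\sum_{r=1}^{d-1}\rho(r)\Big\}\to0 .$$

The triangle inequality for standard deviations gives $Var(W)\le64M\epsilon_dd^2$. From (1), Chebyshev's inequality and $\|\boldsymbol\delta\|^2/d\to\mu^2>0$, we conclude that

$$1-E(\phi^*_\alpha)\le\frac{64MN\epsilon_d}{(\|\boldsymbol\delta\|^2/d)^2}\to0.\tag{2}$$

This proves the theorem. ∎

The bound (2) is the same for all four programs and all cost parameters. Of (A3), we used only $\liminf\|\boldsymbol\delta\|^2/d>0$.

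### 3.2 Heavy tailed distributions and growing subsamples

The two results of this subsection are by-products, and Theorem 3.1 does not depend on them. First, (1) was obtained without any moment assumption, so it also applies where (A1) fails.

**COROLLARY 3.2.** *Let $\mathbf x=\boldsymbol\theta_1+R_1\mathbf e_1$ and $\mathbf y=\boldsymbol\theta_2+R_2\mathbf e_2$. For $g=1,2$, suppose that $\mathbf e_g$ has mean zero and dispersion matrix $\boldsymbol\Sigma_g$, and that $R_g>0$ is independent of $\mathbf e_g$ with a distribution not depending on $d$. Put $\boldsymbol\delta=\boldsymbol\theta_1-\boldsymbol\theta_2$ and $\boldsymbol\Sigma=\boldsymbol\Sigma_1+\boldsymbol\Sigma_2$. Then Theorem 3.1 holds with (A1)-(A3) and $\mu^2>0$ replaced by*

$$\kappa=\{tr(\boldsymbol\Sigma^2)\}^{1/2}/\|\boldsymbol\delta\|^2\to0.$$

**PROOF.** Condition on the four scale variables occurring in $W$, and suppose that none exceeds $K$. The two factors of $W$ are then independent, with mean $\boldsymbol\delta$ and dispersion matrices $\mathbf A,\mathbf B\preceq K^2\boldsymbol\Sigma$. So $W$ has conditional mean $\|\boldsymbol\delta\|^2$ and conditional variance

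$$\boldsymbol\delta'(\mathbf A+\mathbf B)\boldsymbol\delta+tr(\mathbf A\mathbf B)\le(2K^2\kappa+K^4\kappa^2)\|\boldsymbol\delta\|^4 .$$

Chebyshev's inequality gives $\limsup_d P(W\le0)\le2P(R_1>K)+2P(R_2>K)$. Let $K\to\infty$ and use (1). ∎

In particular, for location shifts of the standard multivariate normal, $t$ and Cauchy distributions, the tests are consistent whenever $\|\boldsymbol\delta\|^4/d\to\infty$. When $R_1=R_2=1$, the condition $\kappa\to0$ is equivalent to condition (A-ii) of Nakayama et al. (2017).

Second, in a remark after their theorem, Ghosh and Biswas assert that the size $m$ of the first subsample may grow like $o(d^2)$. We do not claim this under (A1)-(A3) alone. It follows under one further condition, which (A1) implies when the coordinates are independent.

**COROLLARY 3.3.** *Suppose that there is a constant $K$ such that $E[\{\mathbf a'(\mathbf w-E\mathbf w)\}^4]\le K\|\mathbf a\|^4$ for $\mathbf w=\mathbf x,\mathbf y$, all $d$ and all $\mathbf a\in R^d$. Then Theorem 3.1 also holds when $m=o(d^2)$, with $n_1-m_1$ and $n_2-m_2$ fixed.*

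**PROOF.** By Proposition 2.1, it is enough to show that $\mathbf v=\tilde{\mathbf x}-\tilde{\mathbf y}$, taken independent of the first subsample, separates it with probability tending to one. We have $\|\mathbf v\|^2=O_P(d)$ by (A1). Also, $\mathbf v'\boldsymbol\delta=E(W\mid\mathbf v)$ has mean $\|\boldsymbol\delta\|^2$ and variance at most $Var(W)=o(d^2)$, so $\mathbf v'\boldsymbol\delta/d\to\mu^2$ in probability. Given $\mathbf v$ with $\mathbf v'\boldsymbol\delta>0$, separation can fail only if $|\mathbf v'(\mathbf w_i-E\mathbf w_i)|\ge\mathbf v'\boldsymbol\delta/2$ for some $i$. By Markov's inequality, this has conditional probability at most $16Km\|\mathbf v\|^4/(\mathbf v'\boldsymbol\delta)^4=O_P(m/d^2)$. Bounded convergence completes the proof. ∎

## 4 Tests for matched pair data

Now let $(\mathbf x_i,\mathbf y_i)$, $i=1,\ldots,n$, be i.i.d. pairs whose two members may be dependent, and put $\boldsymbol\xi_i=\mathbf x_i-\mathbf y_i$. Here the classifier is trained on $\boldsymbol\xi_1,\ldots,\boldsymbol\xi_m$ with label $1$ and on $-\boldsymbol\xi_1,\ldots,-\boldsymbol\xi_m$ with label $-1$. The statistic $T$ is the one sided sign or signed rank statistic of $\widehat{\boldsymbol\beta}'\boldsymbol\xi_{m+1},\ldots,\widehat{\boldsymbol\beta}'\boldsymbol\xi_n$, and $\phi_\alpha^*$ is formed as before. Let $\tilde{\boldsymbol\xi}$ be an independent copy of $\boldsymbol\xi=\mathbf x-\mathbf y$. We need only the following part of assumption (A4) of Ghosh and Biswas.

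**(A4)** *The sequences $\{(\xi^{(k)}+\tilde\xi^{(k)})^2\}$ and $\{(\xi^{(k)}-\tilde\xi^{(k)})^2\}$ satisfy the correlation bound of (A2).*

The next result is their Theorem 4.2, with the condition $\mu^2>0$ used in their proof made explicit.

**THEOREM 4.1.** *Let $1\le m<n$ be fixed, and suppose that $P_{H_0}(T=t_{\max})<\alpha$. If (A1), (A3) and (A4) hold with $\mu^2>0$, then $E(\phi^*_\alpha)\to1$ as $d\to\infty$, both for SVM and for DWD.*

**PROOF.** If $\boldsymbol\xi_i'\boldsymbol\xi_k>0$ for all $i\le m<k$, then each $\boldsymbol\xi_k$ with $k>m$ separates the two training classes. Proposition 2.1 is deterministic, so it applies and gives $\widehat{\boldsymbol\beta}'\boldsymbol\xi_k>0$ for all $k>m$. Then $T=t_{\max}$, and as in (1),

$$1-E(\phi_\alpha^*)\le m(n-m)P(W\le0),\qquad W=\boldsymbol\xi'\tilde{\boldsymbol\xi}.$$

Here $E(W)=\|\boldsymbol\delta\|^2$ and $4W=\|\boldsymbol\xi+\tilde{\boldsymbol\xi}\|^2-\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|^2$. By (A1) and (A4), each squared norm has variance at most $256M\epsilon_dd^2$. Hence $Var(W)\le64M\epsilon_dd^2$, and (2) holds with $N=m(n-m)$. ∎
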